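# A Sharp Tractability Threshold for Generalized Higher Order Orthogonal Iteration, and Its Disappearance Under Overestimated Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*— Generalized higher order orthogonal iteration (gHOI) updates a Tucker factor by maximizing $\mathrm{Tr}(U^TAU)+2\langle B,U\rangle$ over matrices with orthonormal columns. As the penalty parameter grows, this step moves from an eigenvalue problem toward a Procrustes problem. We determine, up to absolute constants, how accurately it can be solved in polynomial time along the way. Let $\theta$ be the smallest nonzero singular value of $B$ divided by the eigenvalue spread of $A$, and assume P $\ne$ NP. If $B$ has full column rank, the best achievable loss is $\Theta((1-\theta)_+^2)\|B\|_*$. Thus $\theta=1$ is a sharp threshold: above it a simple iteration converges linearly to the global optimum, and below it no approximation scheme exists. If $B$ is rank deficient, which models an overestimated core, the threshold disappears and the best achievable loss is $\Theta(\min\{1,\theta^{-4}\})\|B\|_*$. A closed-form update attains this rate.**

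***Index Terms*— Hardness of approximation, higher order orthogonal iteration, Stiefel manifold, Tucker decomposition, unbalanced Procrustes problem.**

## I. Introduction

Higher order orthogonal iteration (HOOI) [2] is a standard method for Tucker decomposition. Each of its steps is an eigenvalue problem and is solved globally. To allow missing entries and an overestimated multilinear rank, Liu *et al.* [1] penalized the trace norm of the core tensor. Their augmented Lagrangian method, gHOI, replaces the HOOI step by

$$\max_{U^TU=I}\ \|\lambda U^TM+\mu T\|_F^2 \tag{1}$$

where $M$ is an unfolding of the projected data and $T$ is an unfolding of a target core [1, (17)].

For $\mu=0$, this is the HOOI step. As $\mu\to\infty$, it approaches the orthogonal Procrustes problem [3]. The gHOI algorithm raises $\mu$ from $10^{-4}$ toward $10^{10}$ and uses the Procrustes formula throughout [1, (18)]. However, the quadratic term of (1) is not constant for rectangular $U$, so that formula is only an approximation. We ask how large the penalty must be before (1) can be solved efficiently, and whether overestimating the rank changes the answer.

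Problem (1) is equivalent to the unbalanced Procrustes problem, for which optimality conditions [4], [5] and iterative methods [6], [7] are available. Chen *et al.* [8] studied its relaxation to the spectral-norm ball. They certified global optimality when the linear term, projected on the relevant eigenvectors, dominates the spread of the corresponding eigenvalues.

On the negative side, general quadratic programming on the Stiefel manifold is NP-hard [9]. So are the unbalanced Procrustes problem itself, by a recent result of Shu [10], and two-sided orthogonal trace minimization with a linear term [11]. Closest to our question, Tang *et al.* [12] gave polynomial-time and hardness results for general Stiefel quadratic programs, under promises involving the smallest singular value of the linear term. Their reduction uses quadratic forms in the diagonal entries of $U$, which do not have the form (1).

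To our knowledge, neither the tractability boundary of (1) nor the accuracy attainable beyond it was known. We obtain both, as shown in Table I. In particular, we: 1) locate the critical penalty exactly in the full-rank case; 2) show that the unavoidable loss grows quadratically below it; and 3) show that no critical penalty exists in the rank-deficient case, where a new closed-form update is optimal up to a constant.

**TABLE I. Worst-Case Loss Divided by $\|B\|_*$**

| Method | Full rank | Rank deficient |
|---|---|---|
| Procrustes rule of [1] | $\sqrt{4+\theta^{-2}}-2$ | unbounded |
| Algorithm 1 | $\le 4(1-\theta)_+^2+\varepsilon$ | $\le 2\min\{1,\theta^{-4}\}$ |
| Any polynomial-time method, if P $\neq$ NP | $\ge c(1-\theta)_+^2$ | $\ge c\min\{1,\theta^{-4}\}$ |

Section II fixes notation, and Section III states the main theorem. Its upper and lower bounds are proved in Sections IV and V. Section VI lists what remains open.

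## II. Notation and Background

We write $\mathrm{St}(d,R)=\{U\in\mathbb R^{d\times R}:U^TU=I\}$ and $x_+=\max\{x,0\}$. The Frobenius, spectral, and trace norms are $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$. A *contraction* is a matrix of spectral norm at most one. The letter $C$ denotes absolute constants that may change from line to line.

Given a thin singular value decomposition (SVD) $Y=\sum_{i=1}^Rz_iu_iv_i^T$ with $z_1\ge\dots\ge z_R\geq0$, put

$$\mathrm{Oth}(Y)=\sum_iu_iv_i^T,\qquad \mathrm{Clip}(Y)=\sum_i\min\{z_i,1\}u_iv_i^T.$$

The matrix $\mathrm{Oth}(Y)$ is a nearest point to $Y$ in $\mathrm{St}(d,R)$. It maximizes $\langle Y,U\rangle$ there, with value $\|Y\|_*$. The map Clip is the Euclidean projection onto the contractions, which form the convex hull of $\mathrm{St}(d,R)$. For a contraction $Y$, the inequality $1-z_i\le1-z_i^2$ gives

$$\|Y-\mathrm{Oth}(Y)\|_*\le R-\|Y\|_F^2. \tag{2}$$

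### A. The Factor Step

With $A=\lambda^2MM^T$ and $B=\lambda\mu MT^T$, problem (1) is, up to an additive constant,

$$f^*=\max_{U\in\mathrm{St}(d,R)}f(U),\qquad f(U)=\mathrm{Tr}(U^TAU)+2\langle B,U\rangle. \tag{3}$$

We define $\mathrm{loss}(U)=f^*-f(U)$. Adding a multiple of the identity to $A$ does not change the loss, so we allow any symmetric $A$. This also covers the graph regularized step of [1]. Conversely, Appendix B converts every rational instance of (3) into one of (1).

*Definition 1:* Let $\Delta=\lambda_{\max}(A)-\lambda_{\min}(A)$. Let $B$ have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_R$. We exclude the closed-form cases $\Delta=0$ and $B=0$. The *ratio* of the instance is $\sigma_r/\Delta$. Among instances with ratio at least $\theta$, those with $r=R$ form the class $\mathcal F_\theta$, and those with $r<R$ form the class $\mathcal D_\theta$.

For fixed $M$ and $T$, the ratio is proportional to $\mu/\lambda$. Since $r\le\mathrm{rank}(T)$, the class $\mathcal D_\theta$ idealizes the situation in which the trace norm has removed superfluous directions from the core.

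### B. Two Known Results

*Fact 1 (Max-Cut gap [13]):* Let $u^*$ be the least number of uncut edges over all bipartitions of a graph. There is $\gamma_0>0$ such that, given an integer $k$ and a simple graph on $\nu$ vertices with maximum degree three, it is NP-hard to distinguish $u^*\le k$ from $u^*\ge k+\gamma_0\nu$.

*Fact 2 (Selberg expanders [14, Sec. 4.4]):* For primes $q$, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_q)$ generated by

$$g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad g_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

have a uniform spectral gap. Equivalently, in every finite-dimensional orthogonal representation $\rho$, each vector $y$ lies within distance $C\sum_{j=1}^2\|\rho(g_j)y-y\|$ of its group average.

## III. The Attainable Accuracy

### A. Loss of the Procrustes Rule

We first quantify the error of the existing update.

*Proposition 1:* The largest value of $\mathrm{loss}(\mathrm{Oth}(B))/\|B\|_*$ on $\mathcal F_\theta$ is $\sqrt{4+\theta^{-2}}-2$. On $\mathcal D_\theta$, with an arbitrary choice of SVD, it is unbounded.

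*Proof:* On $\mathcal F_\theta$, write $B=U_0S$ with $U_0=\mathrm{Oth}(B)$ and $S\succeq\theta\Delta I$. For feasible $U$,

$$2\langle B,U_0-U\rangle=\|(U-U_0)S^{1/2}\|_F^2\ge\theta\Delta\|U-U_0\|_F^2.$$

Let corresponding columns $u,v$ of $U,U_0$ make an angle $\alpha$. The extreme eigenvalues of $uu^T-vv^T$ are $\pm\sin\alpha$, and any others vanish. Hence $f(U)-f(U_0)$ is bounded by a sum of $R$ terms of the form

$$\Delta(\sin\alpha+2\theta\cos\alpha-2\theta)\le\Delta\big(\sqrt{1+4\theta^2}-2\theta\big).$$

The upper bound follows from $\|B\|_*\ge\theta\Delta R$. For equality, take $u,v\in\mathbb R^2$ at the maximizing angle, let $B=\theta v$, and let $A$ project onto the positive eigenspace of $uu^T-vv^T$.

For $\mathcal D_\theta$, take $A=\mathrm{diag}(0_R,I_R)$ and $B=\theta e_1e_1^T$. The first $R$ coordinate vectors are a valid choice of $\mathrm{Oth}(B)$, and they lose at least $R-1$. ∎

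### B. Main Result

*Theorem 1:* There is an absolute constant $c>0$ with the following property. Fix $\theta>0$, and consider either

$$\mathcal F_\theta\ \text{ with }\ \omega=(1-\theta)_+^2,\qquad\text{or}\qquad\mathcal D_\theta\ \text{ with }\ \omega=\min\{1,\theta^{-4}\}.$$

1) For every $\varepsilon\in(0,1)$, Algorithm 1 achieves loss at most $(4\omega+\varepsilon)\|B\|_*$ in $\lceil(18/\varepsilon)^2\rceil$ iterations. On $\mathcal F_\theta$ with $\theta>1$, $O_\theta(\log(2/\varepsilon))$ iterations suffice.
2) If $\omega>0$, it is NP-hard to estimate $f^*$ within $c\,\omega\|B\|_*$ on the class. This holds even when all nonzero singular values of $B$ are equal.

Since $f(U)$ is an estimate of $f^*$, part 2) also bounds the loss of every polynomial-time update, unless P = NP.

*Remark 1:* In the notation of (1), the full-rank threshold is the penalty

$$\mu_c=\lambda\,\frac{\lambda_{\max}(MM^T)-\lambda_{\min}(MM^T)}{\sigma_R(MT^T)}.$$

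The condition $\mu\ge\mu_c$ makes the step tractable, and the condition $\mu\ge0.999\mu_c$ does not.

*Remark 2:* The full-rank hard instances have $B=tU_0$ with $U_0\in\mathrm{St}(d,R)$. Therefore $t=\Delta$ is also the exact threshold for the proximal eigenvalue step $\max_U\mathrm{Tr}(U^TAU)-t\|U-U_0\|_F^2$.

## IV. Optimization Algorithms

Algorithm 1 computes two candidates. The first has a closed form. The second comes from projected gradient ascent on the spectral-norm ball, a relaxation also used in [8]. Its first iterate $U_1$ is the Procrustes rule of [1].

---

**Algorithm 1** Solving the Factor Step (3)

**Input:** $A$, $B$, and an iteration count $k$.
**Initialize:** $A\leftarrow A-\lambda_{\min}(A)I$ and $X_0=0$.

1. Let $V$ hold $R$ leading orthonormal eigenvectors of $A+(BB^T)^{1/2}$.
2. Set $\widehat U=V\,\mathrm{Oth}(V^TB)$.
3. For $j=1,\dots,k$, form $Y_j=(AX_{j-1}+B)/\Delta$. From one SVD, set $X_j=\mathrm{Clip}(Y_j)$ and $U_j=\mathrm{Oth}(Y_j)$.

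**Output:** whichever of $\widehat U$ and $U_k$ has the larger objective.

---

Throughout this section, $0\preceq A\preceq\Delta I$.

### A. Closed-Form Update

*Theorem 2:* For every instance,

$$\mathrm{loss}(\widehat U)\le\sum_{i=1}^r\min\{2\sigma_i,\ \Delta^4/\sigma_i^3\}.$$

*Proof:* Let $B=U_0\Sigma V_0^T=\sum_{i\le r}\sigma_iu_iv_i^T$ be a compact SVD, and let $F=U_0\Sigma U_0^T=(BB^T)^{1/2}$. Every feasible $U$ satisfies

$$2\langle B,U\rangle\le\sum_i\sigma_i\big(1+\|U^Tu_i\|^2\big)=\mathrm{Tr}\,\Sigma+\mathrm{Tr}(U^TFU).$$

Ky Fan's principle then gives $f^*\le\mathrm{Tr}\,\Sigma+\mathrm{Tr}(V^T(A+F)V)$.

Put $Q=(\Sigma U_0^TVV^TU_0\Sigma)^{1/2}$. Then $f(\widehat U)=\mathrm{Tr}(V^TAV)+2\,\mathrm{Tr}\,Q$ and $\mathrm{Tr}(V^TFV)=\mathrm{Tr}(\Sigma^{-1}Q^2)$. Therefore

$$\mathrm{loss}(\widehat U)\le\mathrm{Tr}(\Sigma-2Q+\Sigma^{-1}Q^2)=\sum_{i=1}^r\frac{\|(\sigma_iI-Q)e_i\|^2}{\sigma_i}. \tag{4}$$

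Because $Q\succeq0$ and $Q^2\preceq\Sigma^2$, the $i$th numerator is at most $2\sigma_i^2$.

For the other bound, let $V_\perp$ hold the remaining eigenvectors, so that $(A+F)V_\perp=V_\perp D$ with $D$ diagonal. Since $\mathrm{rank}(F)\le R$, Weyl's inequality gives $0\preceq D\preceq\Delta I$. Thus

$$FV_\perp=V_\perp(D-\tfrac\Delta2I)-(A-\tfrac\Delta2I)V_\perp$$

has spectral norm at most $\Delta$. It follows that $\|\Sigma^2-Q^2\|_2=\|\Sigma U_0^TV_\perp\|_2^2\le\Delta^2$. Hence

$$(\sigma_iI-Q)e_i=(\sigma_iI+Q)^{-1}(\Sigma^2-Q^2)e_i$$

has norm at most $\Delta^2/\sigma_i$. Substituting both bounds into (4) proves the theorem. ∎

### B. Clipped Iteration

*Theorem 3:* For every instance and every $k\ge1$,

$$\mathrm{loss}(U_k)\le\Delta\sum_{i=1}^R\Big(1-\frac{\sigma_i}\Delta\Big)_+^2+9\sqrt{\frac{\Delta R\|B\|_*}{k}}. \tag{5}$$

On $\mathcal F_\theta$ with $\theta>1$, we also have $\mathrm{loss}(U_k)\le12\Delta R\,(2/(1+\theta))^{k-1}$.

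By scaling, we may take $\Delta=1$. Put $W=I-A$ and

$$h(X)=R-\mathrm{Tr}(X^TWX)+2\langle B,X\rangle.$$

This function is concave and agrees with $f$ on $\mathrm{St}(d,R)$. Since $AX+B=X+\frac12\nabla h(X)$, its maximizers over the contractions are exactly the fixed points of the iteration. We analyze these first.

*Lemma 1:* Suppose $X=\mathrm{Clip}(AX+B)$ has singular values $s_1\ge\dots\ge s_R$. Then $s_i\ge\min\{\sigma_i,1\}$, and $U=\mathrm{Oth}(AX+B)$ has loss at most $\sum_i(1-\sigma_i)_+^2$.

*Proof:* Write $AX+B=\sum_iz_iu_iv_i^T$, so that $s_i=\min\{z_i,1\}$ and

$$B-WX=\sum_i(z_i-1)_+u_iv_i^T. \tag{6}$$

If $s_i<1$, every unit vector $x\in\mathrm{span}(v_i,\dots,v_R)$ satisfies $Bx=WXx$, and so $\|Bx\|\le s_i$. The min–max principle gives $\sigma_i\le s_i$.

By (6), $\langle B-WX,U-X\rangle=0$. Hence

$$f^*-f(U)\le h(X)-h(U)=\|W^{1/2}(U-X)\|_F^2\le\sum_i(1-s_i)^2,$$

and the first claim bounds the last sum. ∎

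*Proof of Theorem 3:* Let $\delta_k=\|X_k-X_{k-1}\|_F$. The matrix $X_k$ is an exact fixed point for the linear term $\widetilde B=B+A(X_{k-1}-X_k)$, and $\|\widetilde B-B\|_*\le\sqrt R\,\delta_k$.

Replacing $\widetilde B$ by $B$ changes any loss by at most $4\|\widetilde B-B\|_*$. By Mirsky's inequality, it changes $\sum_i(1-\sigma_i)_+^2$ by at most $2\|\widetilde B-B\|_*$. Lemma 1 therefore yields

$$\mathrm{loss}(U_k)\le\sum_i(1-\sigma_i)_+^2+6\sqrt R\,\delta_k. \tag{7}$$

The iteration is nonexpansive, so $\delta_k$ is nonincreasing. The projection inequality gives $\langle B-WX_{j-1},X_j-X_{j-1}\rangle\ge\delta_j^2$, and hence $h(X_j)-h(X_{j-1})\ge\delta_j^2$. The total increase of $h$ is at most $2\|B\|_*$. Thus $k\delta_k^2\le2\|B\|_*$, which proves (5).

Now suppose $\sigma_R\ge\theta>1$. Let $X$ be a fixed point, with the notation of Lemma 1. All $s_i$ equal one. By (6), $Bv_R=Wu_R+(z_R-1)u_R$, so $z_R\ge\theta$. For any contraction $X'$,

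$$\langle AX+B-X,\,X-X'\rangle=\sum_i(z_i-1)(1-u_i^TX'v_i)\ge\frac{\theta-1}2\|X-X'\|_F^2.$$

Take $X'=X_j$ and add the projection inequality $\langle AX_{j-1}+B-X_j,\,X_j-X\rangle\ge0$. This gives

$$\frac{1+\theta}2\|X_j-X\|_F^2\le\langle A(X_{j-1}-X),X_j-X\rangle.$$

Consequently $\|X_j-X\|_F\le\sqrt R\,(2/(1+\theta))^j$, and (7) gives the linear rate. ∎

### C. Accuracy and Complexity Analysis

*Proof of Theorem 1, part 1):* Theorem 2 gives $\mathrm{loss}(\widehat U)\le\min\{2,\theta^{-4}\}\|B\|_*$. This settles $\mathcal D_\theta$. It also settles $\mathcal F_\theta$ for $\theta<1/4$, where $2\le4(1-\theta)^2$.

On $\mathcal F_\theta$ with $\theta\ge1/4$, we have $\Delta R\le4\|B\|_*$. Then (5) is at most $(4\omega+18/\sqrt k)\|B\|_*$. The logarithmic count follows from the second part of Theorem 3. ∎

If $M$ has $J$ columns, each clipped iteration costs $O(dJR+dR^2)$. The matrix $V$ consists of leading left singular vectors of $[\lambda M,\ U_0\Sigma^{1/2}]$, so it requires one HOOI step with $r$ extra columns.

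We have treated decompositions as exact. In the bit model, a small backward error amounts to a small perturbation of $A$ or $B$, and errors in a nonexpansive iteration accumulate at most additively. Polynomial precision therefore suffices.

## V. Hardness Guarantees

Both lower bounds start from the problem

$$\phi^*=\min_{O\in\mathrm{St}(m,m)}\phi(O),\qquad\phi(O)=\|OH-HO-Z\|_F^2. \tag{8}$$

This is a two-sided trace problem with a linear term, a class shown to be NP-hard in [11]. We need a gap proportional to the dimension together with bounded coefficients, which we prove in Appendix A.

*Lemma 2:* There is an absolute constant $\gamma>0$ for which the following is NP-hard. The input is a diagonal $m\times m$ matrix $H$ with entries in $\{1,\dots,5\}$, a rational matrix $Z$ with $\|Z\|_2\le1$, and a rational $a$. The task is to distinguish $\phi^*\le a$ from $\phi^*\ge a+\gamma m$.

Each reduction perturbs an instance of (3) that has a continuum of optimizers, so that (8) appears as the leading correction. The idea of using bounded perturbations, with an error proportional to the system size, is borrowed from Hamiltonian gadgets [15]. Below, $b_1,b_2,\dots$ are rational numbers that are computable in polynomial time and independent of the optimization variable.

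### A. Full Rank

*Proof of Theorem 1, part 2), for $\mathcal F_\theta$:* Let $\theta<1$. Rational points are dense on the circle, so we can fix rationals $t,s>0$ with

$$t^2+s^2=1,\qquad t\ge\max\{\theta,\tfrac12\},\qquad1-t\ge(1-\theta)/4.$$

Let $\eta\in(0,1/20]$ be a small absolute rational constant, and put $\kappa=\eta s^2$. Take $d=2m$, $R=m$, and

$$A=-\begin{pmatrix}(I+\kappa H)^{-1}&0\\0&\kappa H\end{pmatrix},\qquad B_0=t\begin{pmatrix}I\\2\Xi\end{pmatrix},\qquad\Xi=\frac{t\kappa^2}{2s}(ZH-HZ).$$

Then $0<\Delta\le1$ and $\|\Xi\|_2\le C\kappa^2/s$. Let $f_0$ be the objective for $(A,B_0)$.

*Step 1 (expansion).* The feasible points are the matrices

$$U=\begin{pmatrix}X\\O\Sigma\end{pmatrix},\qquad\Sigma=(I-X^TX)^{1/2},$$

with $X$ a contraction and $O$ orthogonal. Put $D=X-tI$ and $H_O=O^THO$. Using $\Sigma^2=s^2I-t(D+D^T)-D^TD$, we obtain

$$\begin{aligned}-f_0(U)={}&b_1+\|(I+\kappa H)^{-1/2}(D-t\kappa H)\|_F^2-2t\kappa\langle H_O,D\rangle\\&-\kappa\,\mathrm{Tr}(DH_OD^T)-4t\langle\Xi,O\Sigma\rangle.\end{aligned}$$

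We now replace $(I+\kappa H)^{-1/2}$ by $I$, drop the trace term, and replace $\Sigma$ by $sI$. The first two changes cost at most $C\kappa(\|D\|_F^2+\kappa^2m)$. For the third,

$$\|\Sigma-sI\|_F\le\|X^TX-t^2I\|_F/s\le2\|D\|_F/s,$$

so it costs at most $C\kappa^2\sqrt m\,\|D\|_F/s^2=C\eta\kappa\sqrt m\,\|D\|_F$.

Let $D_O=t\kappa(H+H_O)$. After these changes, the terms other than $b_1$ sum to

$$\|D-D_O\|_F^2+t^2\kappa^2\big(\|H\|_F^2-\|H+H_O\|_F^2-2\langle ZH-HZ,O\rangle\big).$$

Since $\|H+H_O\|_F^2=4\|H\|_F^2-\|OH-HO\|_F^2$, the expression in parentheses equals $\phi(O)-3\|H\|_F^2-\|Z\|_F^2$. Using $\|D_O\|_2\le10\kappa$, we arrive at

$$\begin{gathered}-f_0(U)=b_2+\|D-D_O\|_F^2+t^2\kappa^2\phi(O)+e,\\|e|\le C\eta\big(\|D-D_O\|_F^2+\kappa^2m\big).\end{gathered}\tag{9}$$

*Step 2 (optimal value).* For small $\eta$, the square in (9) absorbs the first part of the error. Moreover, $D=D_O$ is feasible for every $O$, because $t+10\kappa\le1$. Therefore

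$$|f_0^*+b_2+t^2\kappa^2\phi^*|\le C\eta\kappa^2m. \tag{10}$$

*Step 3 (equal singular values).* Define the rational matrix

$$B=t\begin{pmatrix}I-\Xi^T\Xi\\2\Xi\end{pmatrix}(I+\Xi^T\Xi)^{-1}.$$

Then $B^TB=t^2I$, so $(A,B)\in\mathcal F_\theta$. Also $\|B-B_0\|_2\le C\|\Xi\|_2^2\le C\eta\kappa^2$. Hence (10) holds for the optimum $f^*$ of $(A,B)$.

No constant $C$ above depends on $t$. We can thus fix $\eta$, independently of $\theta$, so that the two cases of Lemma 2 give ranges for $f^*$ separated by at least

$$\frac{\gamma\kappa^2m}8\ge\frac{\gamma\eta^2}{8}(1-t)^2m\ge\frac{\gamma\eta^2}{128}(1-\theta)^2\|B\|_*.$$

An estimate within one third of this gap distinguishes the cases. ∎

### B. Overestimated Rank

Here the hard variable is the orthogonal complement of the range of $U$. We first restate (8) as a problem about subspaces. Set

$$\widehat H=\begin{pmatrix}-H-5I&0\\0&H+5I\end{pmatrix},\qquad\widehat Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},$$

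$$\Lambda=\widehat H+11I,\qquad L=-\Lambda^2-\tfrac12(\widehat H\widehat Z+\widehat Z\widehat H).$$

*Lemma 3:* Let $p(V)=\|V^T\Lambda V\|_F^2+\mathrm{Tr}(V^TLV)$. Its minimum over $\mathrm{St}(2m,m)$ is $p^*=\phi^*/4+b_3$.

*Proof:* The matrix

$$S=2VV^T-I=\begin{pmatrix}S_1&O\\O^T&S_2\end{pmatrix}$$

ranges over the symmetric orthogonal matrices of trace zero. Let $\Phi=\|S\widehat H+\widehat HS-\widehat Z\|_F^2$. Because $S^2=I$, the quantity $\mathrm{Tr}(S\widehat HS\widehat H)$ differs by a constant from

$$\mathrm{Tr}(S\Lambda S\Lambda)=4\|V^T\Lambda V\|_F^2-4\,\mathrm{Tr}(V^T\Lambda^2V)+\mathrm{Tr}\,\Lambda^2.$$

Expanding $\Phi$ thus gives $\Phi=8p(V)-8b_3$. It remains to show that $\min\Phi=2\phi^*$.

Taking $S_1=S_2=0$ and $O$ optimal attains this value. In general, inspecting the blocks gives $\Phi\ge100\|S_1\|_F^2+2\phi(O)$, where $O$ is a contraction with $OO^T=I-S_1^2$.

Since $\|H-3I\|_2\le2$, the gradient of $\phi$ has spectral norm at most $40$ on the contractions. So $\phi$ is $40$-Lipschitz there in the trace norm, and (2) gives $\phi(O)\ge\phi^*-40\|S_1\|_F^2$. Hence $\Phi\ge2\phi^*$. ∎

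*Proof of Theorem 1, part 2), for $\mathcal D_\theta$:* The matrix $\Lambda$ is diagonal, with positive integer entries summing to $r:=22m$. Let $K\in\{0,1\}^{r\times2m}$ have a single one in each row and $\Lambda_{jj}$ ones in column $j$. Then $K^TK=\Lambda$.

Take $d=24m$ and $R=23m$. For a positive integer $\tau$, put

$$A=\begin{pmatrix}0&-K\\-K^T&\Lambda/\tau+L/(4\tau^3)\end{pmatrix},\qquad B=\tau\begin{pmatrix}I_r&0\\0&0\end{pmatrix}.$$

We have $0<\Delta\le C$, uniformly in $\tau$.

*Step 1 (complement).* Let $Y=\binom{Y_1}{Y_2}\in\mathrm{St}(d,m)$ span the orthogonal complement of the range of $U$, where $Y_1$ has $r$ rows. Maximizing $f$ over the orthonormal bases of that range gives

$$\mathrm{Tr}\,A-\mathrm{Tr}(Y^TAY)+2\tau\,\mathrm{Tr}\big((I-Y_1Y_1^T)^{1/2}\big).$$

Write $2\sqrt{1-x}=2-x-\psi(x)$. The power series of $\psi$ begins with $x^2/4$ and has nonnegative coefficients summing to one. Thus $x^2/4\le\psi(x)\le x^2/4+x^3$ on $[0,1]$. With $D=\tau Y_1-KY_2$, completing the square gives

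$$\begin{gathered}f^*=\mathrm{Tr}\,A+2\tau r-\frac{\min_Y\Gamma(Y)}{4\tau^3},\\\Gamma(Y)=4\tau^2\|D\|_F^2+\mathrm{Tr}(Y_2^TLY_2)+4\tau^4\,\mathrm{Tr}\,\psi(Y_1^TY_1).\end{gathered}\tag{11}$$

*Step 2 (lower bound).* The last term of $\Gamma$ is at least $\|G^TG\|_F^2$, where $G=KY_2+D$. This function of $G$ is convex, being the fourth power of the Schatten 4-norm. Its gradient at $KY_2$ has Frobenius norm at most $C\sqrt m$. Therefore

$$\Gamma(Y)\ge4\tau^2\|D\|_F^2-C\sqrt m\,\|D\|_F+p(Y_2).$$

The gradient of $p$ has bounded spectral norm on the contractions. By (2),

$$p(Y_2)\ge p^*-C\|Y_1\|_F^2\ge p^*-C(m+\|D\|_F^2)/\tau^2.$$

For $\tau$ above an absolute constant, minimizing over $\|D\|_F$ gives $\Gamma(Y)\ge p^*-Cm/\tau^2$.

*Step 3 (upper bound).* Let $V$ minimize $p$, and put

$$Y_2=V(I+V^T\Lambda V/\tau^2)^{-1/2},\qquad Y_1=KY_2/\tau.$$

Then $Y^TY=I$ and $D=0$. Also $\|Y_2-V\|_2\le C/\tau^2$ and $\|Y_1\|_2\le C/\tau$. The upper bound on $\psi$ gives $\Gamma(Y)\le p^*+Cm/\tau^2$.

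*Step 4 (gap).* Combining Steps 2 and 3 with (11) and Lemma 3, we find

$$\Big|f^*-b_4+\frac{\phi^*}{16\tau^3}\Big|\le\frac{Cm}{\tau^5}.$$

Choose $\tau=\lceil C_1\max\{1,\theta\}\rceil$ for a large absolute constant $C_1$. Then $(A,B)\in\mathcal D_\theta$, and the two cases of Lemma 2 are separated by at least

$$\frac{\gamma m}{32\tau^3}=\frac{\gamma\|B\|_*}{704\,\tau^4}.$$

This is at least an absolute multiple of $\min\{1,\theta^{-4}\}\|B\|_*$. ∎

*Remark 3:* These instances have $R/r=23/22$, so overestimating the rank by less than 5% already removes the threshold.

*Remark 4:* In either construction, we may append zero rows to $B$ and corresponding diagonal entries $\alpha\le\lambda_{\min}(A)$ to $A$ without changing $f^*$. Indeed, after shifting $\alpha$ to zero, the objective is a convex function of the original rows. Those rows form a contraction, so the maximum is attained on the original Stiefel manifold. Hardness therefore persists for $d\gg R$. By lowering $\alpha$, it also persists for ratios arbitrarily close to $\theta$.

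## VI. Conclusion and Future Work

We determined the polynomial-time accuracy of the gHOI factor step along its whole penalty path, up to absolute constants. With a full-rank linear term, the step becomes tractable at an explicit critical penalty, and the unavoidable loss is quadratic below it. With a rank-deficient linear term, the step remains hard at every penalty, but one eigendecomposition followed by one alignment achieves the optimal order of loss.

The lower bounds are worst-case statements about the data of a single step. We have not shown that a run of gHOI from its default initialization meets such data, and we have not analyzed the outer iteration with the new updates. These questions remain open, as does the best value of the constant $c$.

## Appendix A: Proof of Lemma 2

We use five diagonal blocks to impose commutation tests. An expander then forces each block to be close to a matrix of vertex signs. Letting a Cayley expander act on matrices by conjugation is an idea from the theory of quantum expanders [16].

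*Construction.* Let $\beta\in(0,1)$ be a small absolute rational constant, and put $\epsilon=\beta^3$. The constants $C$ below do not depend on $\beta$. Take a graph from Fact 1 with adjacency matrix $E$. We may assume $\nu\ge\beta^{-2}$, since smaller graphs can be solved by enumeration.

Choose an odd prime $q\in[\nu,2\nu]$, and identify the vertices with distinct elements of $\mathbb F_q$. Put $\ell=q+1$ and $m=5\nu\ell$. Let $P_g$ be the permutation matrix of $g\in\mathrm{SL}_2(\mathbb F_q)$ acting on the projective line $\mathbb F_q\cup\{\infty\}$.

Let $\chi$ be the quadratic character. For each vertex $v$, define $c_v\in\mathbb R^\ell$ by $c_v(y)=\chi(y+v)$ and $c_v(\infty)=0$. The standard identities $\|c_v\|^2=q-1$ and $\langle c_v,c_w\rangle=-1$ give

$$\|c_v-c_w\|^2=2q\ge\ell\qquad(v\ne w). \tag{12}$$

Define

$$G_1=I_\nu\otimes P_{g_1},\quad G_2=I_\nu\otimes P_{g_2},\quad G_3=\bigoplus_v\mathrm{diag}(c_v),\quad\widehat E=E\otimes I_\ell.$$

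The instance is $H=\mathrm{diag}(1,\dots,5)\otimes I_{\nu\ell}$ and $Z=\epsilon Z_0$, where

$$Z_0=\begin{pmatrix}0&I&G_1&G_2&I\\I&0&I&G_3&\beta\widehat E\\G_1^T&I&0&I&0\\G_2^T&G_3&I&0&I\\I&-\beta\widehat E&0&I&0\end{pmatrix}.$$

Since $\|Z_0\|_2\le C$, we have $\|Z\|_2\le1$ for small $\beta$. We will prove

$$|\phi^*-4\beta^8\ell u^*|\le C\beta^9m. \tag{13}$$

The gap in Fact 1 changes $4\beta^8\ell u^*$ by $\frac45\gamma_0\beta^8m$. Thus (13) implies the lemma once $\beta$ is small enough.

*An identity.* Let $\mathrm{sym}(X)=(X+X^T)/2$ and $\Psi(O)=O^TZ_0-Z_0^TO$. For orthogonal $O$, multiply the residual in (8) by $O^T$ and separate its symmetric and skew parts. This gives

$$\phi(O)=\|H-O^THO-\epsilon\,\mathrm{sym}(O^TZ_0)\|_F^2+\frac{\epsilon^2}4\|\Psi(O)\|_F^2. \tag{14}$$

The map $\Psi$ is linear, with norm at most $C$. On a block diagonal matrix with blocks $O_1,\dots,O_5$, its $(a,b)$ block is

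$$O_a^T(Z_0)_{ab}-\big((Z_0)_{ba}\big)^TO_b. \tag{15}$$

For $x\in\{\pm1\}^\nu$, let $O_x=I_5\otimes\mathrm{diag}(x)\otimes I_\ell$, and let $u(x)$ count the uncut edges. Only the $(2,5)$ and $(5,2)$ blocks of $\Psi(O_x)$ can be nonzero, and

$$\|\Psi(O_x)\|_F^2=2\beta^2\ell\sum_{v,w}E_{vw}(x_v+x_w)^2=16\beta^2\ell u(x). \tag{16}$$

*Upper bound.* Let $x$ be an optimal cut. The matrix $S=\mathrm{sym}(O_x^TZ_0)$ has zero diagonal blocks. Define $\Theta_{aa}=0$ and $\Theta_{ab}=S_{ab}/(b-a)$ for $a\ne b$. Then $\Theta$ is skew, $\|\Theta\|_2\le C$, and $\Theta H-H\Theta=S$.

Take $O=O_x\exp(\epsilon\Theta)$. Since $O_x$ commutes with $H$, the matrix in the first norm of (14) has spectral norm at most $C\epsilon^2$. Also $\|O-O_x\|_2\le C\epsilon$. By (16),

$$\phi^*\le C\epsilon^4m+\frac{\epsilon^2}4\big(16\beta^2\ell u^*+C\epsilon m\big)\le4\beta^8\ell u^*+C\beta^9m.$$

*Structure of a minimizer.* Let $O$ minimize $\phi$. Let $O'$ be its block diagonal part, whose blocks $O_a$ are contractions. The upper bound gives $\phi^*\le C\beta^8m$. Distinct eigenvalues of $H$ differ by at least one, so

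$$\|O-O'\|_F\le\|OH-HO\|_F\le\sqrt{\phi^*}+\|Z\|_F\le C\epsilon\sqrt m. \tag{17}$$

By (14) and (17), $\|\Psi(O')\|_F\le C\beta\sqrt m$.

Write $X\approx X'$ when $\|X-X'\|_F\le C\beta\sqrt m$. The blocks (15) along the cycle $1,2,3,4,5,1$ give

$$O_2\approx O_1^T,\quad O_3\approx O_2^T,\quad O_4\approx O_3^T,\quad O_5\approx O_4^T,\quad O_5\approx O_1^T.$$

The cycle is odd, so $O_a\approx O_1\approx O_1^T$ for all $a$. The blocks $(1,3)$, $(1,4)$, and $(2,4)$ then give

$$O_1G_j\approx G_jO_1,\qquad j=1,2,3. \tag{18}$$

Let $\overline O$ be the average of $O_1$ under conjugation by the matrices $I_\nu\otimes P_g$. By Fact 2 and (18), $O_1\approx\overline O$. The action on the projective line is doubly transitive. Hence, with $\Pi$ the projector onto constant vectors,

$$\overline O=X\otimes(I-\Pi)+X'\otimes\Pi$$

for some $\nu\times\nu$ contractions $X,X'$. Since $\|\overline O-X\otimes I\|_F\le2\sqrt\nu\le C\beta\sqrt m$, we obtain $O_1\approx X\otimes I$. By (12) and (18),

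$$\ell\sum_{v\ne w}X_{vw}^2\le\|(X\otimes I)G_3-G_3(X\otimes I)\|_F^2\le C\beta^2m.$$

Thus $O\approx I_5\otimes\mathrm{diag}(X_{11},\dots,X_{\nu\nu})\otimes I_\ell$. A nearest orthogonal matrix to this diagonal matrix is $O_x$, where $x_v$ is the sign of $X_{vv}$, chosen arbitrarily at zero. Because $O$ is itself orthogonal, the triangle inequality gives $O\approx O_x$. Hence also $O'\approx O_x$.

*Lower bound.* The $(2,5)$ and $(5,2)$ blocks in (15) carry a factor $\beta$. On these blocks, $\Psi(O')$ and $\Psi(O_x)$ therefore differ by at most $C\beta^2\sqrt m$. All other blocks of $\Psi(O_x)$ vanish. Together with (17), this yields

$$\|\Psi(O)\|_F\ge\|\Psi(O_x)\|_F-C\beta^2\sqrt m.$$

By (16), $\|\Psi(O_x)\|_F\le C\beta\sqrt m$, and so $\|\Psi(O)\|_F^2\ge16\beta^2\ell u^*-C\beta^3m$. Now (14) gives $\phi^*\ge4\beta^8\ell u^*-C\beta^9m$, which completes (13). ∎

## Appendix B: Realization as a gHOI Step

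Let $A,B$ and $\lambda,\mu>0$ be rational. Shift $A$ so that it is positive definite. Rational Gaussian elimination writes $A/\lambda^2=\sum_jw_jl_jl_j^T$ with rational vectors $l_j$ and rational weights $w_j>0$.

A positive rational $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, because each power of two in the binary expansion of $ab$ is a sum of at most two squares. We thus obtain, in polynomial time, a rational matrix $M$ with $\lambda^2MM^T=A$.

Put $T=(\lambda/\mu)B^TA^{-1}M$. Then $\lambda\mu MT^T=B$ and $\mathrm{rank}(T)=\mathrm{rank}(B)$. After zero columns are appended, $M$ and $T$ can be refolded into tensors of any fixed order. With the other factors equal to identity matrices, these tensors give an instance of [1, (17)] whose loss function is that of $(A,B)$.

## References

[1] Y. Liu, F. Shang, W. Fan, J. Cheng, and H. Cheng, "Generalized higher order orthogonal iteration for tensor learning and decomposition," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2015.2496858.

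[2] L. De Lathauwer, B. De Moor, and J. Vandewalle, "On the best rank-1 and rank-$(R_1,R_2,\ldots,R_N)$ approximation of higher-order tensors," *SIAM J. Matrix Anal. Appl.*, vol. 21, no. 4, pp. 1324–1342, 2000.

[3] P. H. Schönemann, "A generalized solution of the orthogonal Procrustes problem," *Psychometrika*, vol. 31, no. 1, pp. 1–10, 1966.

[4] L. Eldén and H. Park, "A Procrustes problem on the Stiefel manifold," *Numer. Math.*, vol. 82, pp. 599–619, 1999.

[5] Z. Zhang, Y. Qiu, and K. Du, "Conditions for optimal solutions of unbalanced Procrustes problem on Stiefel manifold," *J. Comput. Math.*, vol. 25, no. 6, pp. 661–671, 2007.

[6] F. Nie, R. Zhang, and X. Li, "A generalized power iteration method for solving quadratic problem on the Stiefel manifold," arXiv:1701.00381, 2017.

[7] L.-H. Zhang, W. H. Yang, C. Shen, and J. Ying, "An eigenvalue-based method for the unbalanced Procrustes problem," *SIAM J. Matrix Anal. Appl.*, vol. 41, no. 3, pp. 957–983, 2020.

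[8] P. Chen, C.-K. Cheng, and C. Holtz, "Sequential subspace methods on Stiefel manifold optimization," arXiv:2404.13301, 2024.

[9] Z. Lai, L.-H. Lim, and T. Tang, "Stiefel optimization is NP-hard," arXiv:2507.02839, 2025.

[10] K. Shu, "The unbalanced Procrustes problem is NP-hard," arXiv:2612.01913, 2026.

[11] "A rank-one linear term makes orthogonal trace minimization NP-hard," arXiv:2612.06647, 2026.

[12] T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim, "Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time," arXiv:2611.37748, 2026.

[13] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999, pp. 200–209.

[14] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Basel, Switzerland: Birkhäuser, 1994.

[15] S. Bravyi, D. P. DiVincenzo, D. Loss, and B. M. Terhal, "Quantum simulation of many-body Hamiltonians using perturbation theory with bounded-strength interactions," *Phys. Rev. Lett.*, vol. 101, 070503, 2008.

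[16] A. W. Harrow, "Quantum expanders from any classical Cayley graph expander," *Quantum Inf. Comput.*, vol. 8, pp. 715–721, 2008.
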